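# Variational inclusions with set-valued $h$-resolvents: Minty and Kōmura theorems without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the closed-graph mappings $M$ of a real Hilbert space whose $h$-resolvents $(h+\rho M)^{-1}$ are Hausdorff–Lipschitz for every strongly monotone Lipschitz mapping $h$. These *metrically monotone* mappings need not be monotone, and their resolvents may be set-valued. Our main result is a Hille–Yosida theorem for them. Fix $\kappa\ge0$ and consider the convex-valued, demiclosed, metrically monotone mappings satisfying $\langle x-y,u-v\rangle\ge-\kappa\|x-y\|$ on their graphs. Through the closed reachable sets of $x'+Mx\ni0$, they correspond bijectively to the continuous semigroups of closed-valued, Hausdorff-nonexpansive mappings on closed convex sets that satisfy $\operatorname{diam}S(t)x\le\kappa t$. Neither compactness nor separability is assumed. The case $\kappa=0$ is the theorem of Kōmura and Crandall–Pazy. Within this class, perturbation bounds for mappings, resolvents and semigroups are equivalent, with the same constant.

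*MSC:* 47H04; 47H05; 47H20; 49J40; 49J53

*Keywords:* Variational inclusion; Set-valued $h$-resolvent; Set-valued semigroup; Hille–Yosida theorem; Sensitivity analysis

## 1. Introduction

The resolvent method for variational inclusions rests on Minty's theorem [20], which identifies maximal monotone mappings with nonexpansive mappings. Its dynamical counterpart is due to Kōmura [17,18] and Crandall and Pazy [9]: maximal monotone mappings are exactly the generators of continuous nonexpansive semigroups on closed convex sets (see [3]). In both theorems, solutions are unique.

Sensitivity analysis has moved beyond uniqueness. Dafermos [10] studied the dependence of a locally unique solution on a parameter. Ding [11] combined the $h$-resolvent of Fang and Huang [13] with Lim's lemma [19] to prove Lipschitz continuity of whole solution sets. In his argument the resolvent is still single-valued, and all nonuniqueness comes from Hausdorff–Lipschitz perturbations. This raises two questions. Which mappings have $h$-resolvents that are themselves Hausdorff–Lipschitz? Do the theorems of Minty and Kōmura hold for them?

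Several earlier results bear on these questions. Poliquin and Rockafellar [22] showed that maximal monotone mappings have positive semidefinite coderivatives. Chieu et al. [6] proved the converse for hypomonotone mappings. Relaxed one-sided Lipschitz inclusions were studied by Donchev and Farkhi [12] and Beyn and Rieger [2] in finite dimensions, and by Rieger and Weth [23] in Hilbert space. Cârjă et al. [5] treated evolution inclusions given as the sum of an $m$-dissipative operator and a set-valued perturbation. In finite dimensions, Roxin [24] and Wolenski [25] related set-valued dynamical systems to differential inclusions. We know of no earlier theorem that recovers an unbounded generator from an abstract nonlinear set-valued semigroup in Hilbert space.

Theorem 3.1 answers the first question for mappings with closed graph, and Theorem 3.2 gives the resulting sensitivity estimate. The main result, Theorem 5.1, answers the second question for semigroups with $\operatorname{diam}S(t)x\le\kappa t$. Every such continuous nonexpansive semigroup on a closed convex set has exactly one convex-valued, demiclosed, $\kappa$-monotone and metrically monotone generator. Conversely, every mapping with these properties generates such a semigroup. No splitting into a monotone part and a perturbation is assumed.

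We use Bénilan's doubling of the time variable [1], continuation in the manner of Kobayashi [16], and analogues of the Fitzpatrick function [14] and the transportation formula [4]. The difficulty is that a point of a set-valued resolvent can be compared with only one prescribed point of the graph. The classical convergence proofs make many comparisons at once. Lemmas 4.2 and 5.5 replace these comparisons by averaging.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\tilde H$ for the Hausdorff distance, which may be infinite. A set-valued mapping $M$ is identified with its graph, and
$$J_\rho=(I+\rho M)^{-1},\qquad R^h_{M,\rho}=(h+\rho M)^{-1}.$$
Lipschitz properties of set-valued mappings refer to $\tilde H$.

**Definition 2.1.** A nonempty closed set $M\subset H\times H$ is *metrically monotone* if, for all $(x,u)\in M$, $z\in H$ and $\varepsilon>0$, there is $(y,v)\in M$ with
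$$y+v=z,\qquad\langle x-y,u-v\rangle\ge-\varepsilon.$$
Equivalently, the Cayley transform $\{(x+u,x-u):(x,u)\in M\}$ is everywhere defined and nonexpansive.

**Definition 2.2.** Let $\kappa\ge0$. The mapping $M$ is

(i) *$\kappa$-monotone* (cf. [15]) if $\langle x-y,u-v\rangle\ge-\kappa\|x-y\|$ for all $(x,u),(y,v)\in M$;

(ii) *demiclosed* if $(x_n,u_n)\in M$, $x_n\to x$ and $u_n\rightharpoonup u$ imply $(x,u)\in M$.

We denote by $\mathcal M_\kappa$ the class of metrically monotone, $\kappa$-monotone, demiclosed mappings with convex values.

**Definition 2.3.** An *Euler sequence* with step $\rho$ is a sequence satisfying $x_k\in J_\rho x_{k-1}$. A continuous curve $x:[0,T]\to H$ is a *mild solution* of $x'+Mx\ni0$ if there are Euler sequences $(x^\rho_k)$ starting at $x(0)$ with
$$\max_{k\rho\le T}\|x_k^\rho-x(k\rho)\|\to0\qquad(\rho\to0).$$
For $x_0\in\overline{\operatorname{dom}M}$, let $S_M(t)x_0$ be the closure of the set of values at time $t$ of mild solutions starting at $x_0$.

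**Definition 2.4.** Let $K\subset H$ be nonempty, closed and convex. A *$\kappa$-semigroup* on $K$ is a family of nonempty closed sets $S(t)x\subset K$, for $t\ge0$ and $x\in K$, such that

(i) $S(0)x=\{x\}$ and $S(t+s)x=\overline{S(t)(S(s)x)}$;

(ii) $\tilde H(S(t)x,S(t)y)\le\|x-y\|$;

(iii) $\tilde H(S(t)x,\{x\})\to0$ as $t\to0$;

(iv) $\operatorname{diam}S(t)x\le\kappa t$.

**Remark 2.1.** It is well known that a monotone Hausdorff-continuous mapping $G$ on $H$ is single-valued. Indeed, for $g,g'\in G(x)$ choose $g_t\in G(x+t(g-g'))$ tending to $g'$. Then $\langle g_t-g,g-g'\rangle\ge0$ gives $g=g'$. So monotonicity must be replaced if the principal part is to be continuous and truly set-valued.

**Lemma 2.1** ([8,19]). *Let $Q$ be a set-valued $q$-contraction of $H$ with nonempty closed values, $q<1$. Then $Q$ has fixed points, and $d(x,\operatorname{Fix}Q)\le d(x,Qx)/(1-q)$.*

**Lemma 2.2** (Borwein–Preiss; [7, Theorem 1.4.2]). *Let $\phi$ be proper, lower semicontinuous and bounded below on a Hilbert space, and let $\eta>0$. There are $y,c$ such that $\phi(y)\le\inf\phi+\eta$, $\|y-c\|\le1$, and $y$ minimizes $\phi+\eta\|\cdot-c\|^2$.*

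Let $\Omega$ be a metric space and $E$ a complete metric space. Fix $w\in H$. Besides the evolution inclusion, we consider the parametric quasi-variational inclusion
$$\text{find }x\in H,\ f\in F(x,\lambda)\subset E\quad\text{with}\quad w\in h(x)-N(f,\lambda)+M(x,f,\lambda).\tag{2.1}$$
The variable $f$ collects the auxiliary unknowns of [11]. Let $\Sigma(\lambda)$ be the set of $x$ occurring in solutions of (2.1).

### 2.1. Special cases

(I) By Minty's theorem, $\mathcal M_0$ is the class of maximal monotone mappings.

(II) Let $A$ be maximal monotone. Let $G$ be $L$-Lipschitz, with nonempty closed convex values of diameter at most $\kappa$. Then $A+G+LI\in\mathcal M_\kappa$. To verify condition (c) of Theorem 3.1, put $J=(I+\tau A)^{-1}$ with $\tau$ small, and apply Lemma 2.1 to
$$\zeta\mapsto(1-\tau/\rho-\tau L)J\zeta-\tau G(J\zeta)+\tau z/\rho.$$

(III) The closure of a nonempty union of metrically monotone mappings is metrically monotone. For example, dry friction with an uncertain coefficient, $M=\bigcup_{a\le c\le b}c\,\partial\|\cdot\|$ on $\mathbb R^2$ with $0\le a<b$, belongs to $\mathcal M_{b-a}$. It is not of type (II). Otherwise $G(x)$ would, on a dense set, be a segment of length $b-a$ parallel to $x$, which contradicts continuity at $0$.

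(IV) The mapping $re^{i\varphi}\mapsto\{\pm\min(r,1)e^{i\varphi/2}\}$ is nonexpansive and has no continuous selection. It is therefore the Cayley transform of a metrically monotone mapping that contains no maximal monotone mapping.

## 3. Set-valued $h$-resolvents and sensitivity of the solution set

Recall that $(p,-q)$ is a *proximal normal* to $M$ at $(x,u)$ if, for some $\sigma>0$,
$$\langle p,y-x\rangle-\langle q,v-u\rangle\le\sigma(\|y-x\|^2+\|v-u\|^2)\qquad\forall(y,v)\in M.\tag{3.1}$$

**Theorem 3.1.** *For a nonempty closed set $M\subset H\times H$, the following are equivalent.*

(a) *$M$ is metrically monotone.*

(b) *For every bounded, symmetric, coercive linear operator $B$, and all $(x,u)\in M$, $z\in H$, $\varepsilon>0$, some $(y,v)\in M$ satisfies $y+Bv=z$ and $\langle x-y,u-v\rangle\ge-\varepsilon$.*

(c) *Every $J_\rho$ is everywhere defined and nonexpansive.*

(d) *For every $r$-strongly monotone Lipschitz $h:H\to H$ and every $\rho>0$, $R^h_{M,\rho}$ is everywhere defined and $1/r$-Lipschitz.*

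(e) *For every strongly monotone Lipschitz $h$, $(h+M)^{-1}$ is lower semicontinuous on $H$.*

(f) *Every proximal normal $(p,-q)$ to $M$ satisfies $\langle p,q\rangle\ge0$.*

**Proof.** Clearly (b) implies (a) and (c), and (d) implies (e).

(a)⇒(f). For $t>0$ choose $(x+\xi,u+\zeta)\in M$ with $\xi+\zeta=t(p-q)$ and $\|\xi-\zeta\|\le t\|p-q\|+t^2$. By (3.1),
$$t\|p-q\|^2+\langle p+q,\xi-\zeta\rangle\le O(t^2).$$
Thus $\|p-q\|\le\|p+q\|$, which is (f).

(f)⇒(b). This follows the usual proof of the coderivative criterion [21]. The substitution $(x,u)\mapsto(B^{-1/2}x,B^{1/2}u)$ preserves (f), so assume $B=I$. Fix $L>1$ and apply Lemma 2.2 to
$$\phi(y,v)=L\|y+v-z\|+\big(\|y-v-x+u\|^2+\eta^2\big)^{1/2},$$
extended by $+\infty$ off $M$. Suppose that $y+v\ne z$ at the resulting point. There the displayed expression is smooth, with gradient $(\alpha+\beta,\alpha-\beta)$, where $\|\alpha\|=L$ and $\|\beta\|\le1$. Minimality gives a proximal normal with $\langle p,q\rangle\le1-L^2+O(\eta)$. For small $\eta$ this contradicts (f). Hence $y+v=z$ and
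$$\|y-v-(x-u)\|\le L\|x+u-z\|+2\eta.$$
Taking $L$ near $1$ and then $\eta$ small gives (b).

(c)⇒(d). The set $R^h_{M,\rho}z$ is the fixed point set of $x\mapsto J_{\tau\rho}(x-\tau h(x)+\tau z)$. For small $\tau$ this is a contraction with constant $q=(1-2\tau r+\tau^2L_h^2)^{1/2}$, where $L_h$ is a Lipschitz constant of $h$. Lemma 2.1 gives the Lipschitz constant $\tau/(1-q)$, which tends to $1/r$.

(e)⇒(f). Suppose (3.1) holds with $\langle p,q\rangle<0$. The operator
$$B\xi=\xi-\frac{\langle\xi,q\rangle}{\|q\|^2}q+\frac{\langle\xi,p\rangle}{|\langle p,q\rangle|}p$$
is symmetric and coercive, and $Bq=-p$. Define $c$ by $c\|q\|^2=\sigma(1+2(\|B\|+1)^2)$, and put
$$h(y)=B(y-x)+c\min(\|y-x\|,\eta)^2q.$$
For small $\eta$, $h$ is strongly monotone and Lipschitz, and $\|h(y)\|\le(\|B\|+1)\|y-x\|$. If $(y,v)\in M$, $\|y-x\|\le\eta$ and $h(y)+v=u-tq$, then (3.1) reduces to $t\|q\|^2\le2\sigma t^2\|q\|^2$. This fails for small $t>0$. Since $x\in(h+M)^{-1}u$, condition (e) fails. $\square$

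Thus lower semicontinuity of the solution sets for all $h$ already forces the constant $1/r$ of the Fang–Huang lemma.

**Theorem 3.2.** *In (2.1), let $h$ be $r$-strongly monotone and Lipschitz. Let each $M(\cdot,f,\lambda)$ be metrically monotone, and put $R_{f,\lambda}=(h+M(\cdot,f,\lambda))^{-1}$. Suppose that $F$ has nonempty closed values. Suppose that $F$, $N$ and $(f,\lambda)\mapsto R_{f,\lambda}z$ are Lipschitz in their two arguments, with constants $(L_F,l_F)$, $(L_N,l_N)$ and $(\mu,l_R)$, the last pair independent of $z$. Put $c=L_N/r+\mu$. If $cL_F<1$, then every $\Sigma(\lambda)$ is nonempty and*
$$\tilde H(\Sigma(\lambda),\Sigma(\bar\lambda))\le\frac{c\,l_F+l_N/r+l_R}{1-cL_F}\,d(\lambda,\bar\lambda).$$

**Proof.** By Theorem 3.1, $Q(f,\lambda)=R_{f,\lambda}(w+N(f,\lambda))$ has nonempty closed values and Lipschitz constants $(c,l_N/r+l_R)$. Starting from any $(x_0,f_0)$, choose $f_{k+1}\in F(x_k,\lambda)$ and $x_{k+1}\in Q(f_{k+1},\lambda)$ nearest to $f_k$ and $x_k$, up to arbitrarily small summable errors. After the first step, the increments of $x_k$ contract by the factor $cL_F$, up to these errors. Both sequences therefore converge, and their limits solve (2.1). If $(x_0,f_0)$ is a solution for $\bar\lambda$, the first increment is at most $(c\,l_F+l_N/r+l_R)d(\lambda,\bar\lambda)$, again up to an arbitrarily small error. Summation proves the estimate. $\square$

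## 4. Generation of semigroups

In this section $M$ is metrically monotone and $\kappa$-monotone, and $K=\overline{\operatorname{dom}M}$. For $p\in K$ put
$$\omega_p(t)=\inf_{(a,u)\in M}\{2\|p-a\|+t(\|u\|+\kappa)\}.$$
This function is continuous and nondecreasing in $t$, vanishes at $t=0$, and is $2$-Lipschitz in $p$. For an Euler sequence we write $u_k=(x_{k-1}-x_k)/\rho\in Mx_k$. Then
$$2\rho\langle u_k,x_k-p\rangle\le\|x_{k-1}-p\|^2-\|x_k-p\|^2\qquad\forall p\in H.\tag{4.1}$$

**Lemma 4.1.** *For $p\in K$, Euler sequences with step $\rho$ satisfy*
$$\|x_k-y_k\|\le\|x_0-y_0\|+\kappa k\rho,\qquad\|x_k-p\|\le\|x_0-p\|+\omega_p(k\rho).\tag{4.2}$$
*The set $K$ is convex, and $\tilde H(J_\rho z,\{Pz\})\to0$ as $\rho\to0$, where $P$ is the projection onto $K$.*

**Proof.** By $\kappa$-monotonicity, $\|y-y'\|\le\|z-z'\|+\kappa\rho$ for $y\in J_\rho z$ and $y'\in J_\rho z'$. This gives the first estimate. It also gives the second, because $a\in J_\rho(a+\rho u)$ for $(a,u)\in M$.

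Any points $y_\rho\in J_\rho z$ remain bounded as $\rho\to0$. By $\kappa$-monotonicity, $\limsup\langle y_\rho-a,y_\rho-z\rangle\le0$ for $a\in\operatorname{dom}M$. The same then holds on the closed convex hull of $\operatorname{dom}M$. If $a$ is the projection of $z$ onto that hull, we obtain $y_\rho\to a$. Hence the hull equals $K$. $\square$

Put $\psi(x,y)=\min(\|x-y\|,1)^2$. For $x,x'\in K$ and $t>0$ define
$$\ell(x,x';t)=\limsup_{\rho\to0,\ n\rho\to t}\ \sup_{y\in H}\Big[\inf_{y'\in J_\rho^ny}\psi(x',y')-\psi(x,y)\Big].$$
This measures how well Euler sequences can follow a motion from $x$ to $x'$. The function $\ell$ is nonnegative and $2$-Lipschitz in each of $x,x'$. By its definition and (4.2),
$$\ell(x,x'';t+s)\le\ell(x,x';t)+\ell(x',x'';s),\qquad\ell(x,x;t)\le2\omega_x(t),\tag{4.3}$$
$$\limsup_{\rho\to0,\ n\rho\to t}d(x',J^n_\rho x)\le\ell(x,x';t)^{1/2}\quad\text{if }\ell(x,x';t)<1.\tag{4.4}$$
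The *action* of a possibly discontinuous curve $x:[a,b]\to K$ is
$$\mathcal A(x;a,b)=\sup\sum_i\ell(x(t_{i-1}),x(t_i);t_i-t_{i-1}),$$
the supremum being over partitions. It is additive over adjacent intervals and lower semicontinuous under pointwise convergence.

For each $\theta>0$ fix a smooth probability density $k_\theta$ supported in $(0,\theta)$. The *$\theta$-mean* of an infinite Euler sequence is the smooth curve
$$\bar x(t)=\sum_ia_i(t)x_i\in K,\qquad a_i(t)=\int_{(i-1)\rho}^{i\rho}k_\theta(s-t)\,ds\qquad(t\ge0).$$

**Lemma 4.2.** *Let $x_0\in K$ and $\rho\le\theta/2$. Suppose that $\|x_i-x_j\|\le\delta$ whenever $|i-j|\rho\le2\theta$ and $i\rho,j\rho\le T+2\theta$. Then*
$$\mathcal A(\bar x;0,T)\le2\kappa\delta T+\omega_{x_0}(2\theta)^2+C\rho,$$
*where $C$ depends only on $M,x_0,T,\theta$.*

**Proof.** The relevant $x_i$ are bounded by (4.2). The numbers $c_i=a_i'+(a_{i+1}-a_i)/\rho$ satisfy $\sum|c_i|\le\rho\|k_\theta''\|_{L^1}$. Put $\bar u=\sum a_iu_i$ and $V=\sum a_i\|x_i-\bar x\|^2$, so that $V'=\sum a_i'\|x_i-\bar x\|^2$. Summation by parts and (4.1) give
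$$\|\bar x'+\bar u\|\le C\rho,\qquad\sum a_i\langle x_i-\bar x,u_i-\bar u\rangle\le-\tfrac12V'+C\rho.\tag{4.5}$$

Fix $t$, a point $z$, and a second step size $\sigma$. By Theorem 3.1(b), choose $(y^i,v^i)\in M$ with $y^i+\sigma v^i=z$ and $\langle x_i-y^i,v^i-u_i\rangle\le\sigma$. Then $\|v^i-v^j\|\le\kappa$ and $\|y^i-y^j\|\le\kappa\sigma$. Moreover,
$$\begin{aligned}\sum a_i\langle\bar x-y^i,v^i-\bar u\rangle={}&\sum a_i\langle x_i-y^i,v^i-u_i\rangle+\sum a_i\langle x_i-\bar x,u_i-\bar u\rangle\\&-\sum a_i\langle x_i-\bar x,v^i\rangle-\sum a_i\langle y^i,u_i-\bar u\rangle.\end{aligned}$$
In the last two sums we may subtract a fixed $v^j$ and $y^j$, respectively. Hence one of the chosen pairs $(y,v)$ satisfies
$$\langle\bar x-y,v-\bar u\rangle\le\kappa\delta-\tfrac12V'+C\rho+O(\sigma).\tag{4.6}$$
The term $O(\sigma)$ may depend on the sequence $(x_i)$, but not on $z$.

Let $0\le a<b\le T$ and $\|y_0-\bar x(a)\|\le1$. Construct an Euler sequence with step $\sigma$ by using (4.6) at the times $t_j=a+j\sigma$. The errors $e_j=y_j-\bar x(t_j)$ are bounded by (4.2), with a bound depending only on $M,x_0,T,\theta$. By (4.5) and (4.6),
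$$\|e_j\|^2-\|e_{j-1}\|^2\le2\langle e_j,e_j-e_{j-1}\rangle\le\sigma\big(2\kappa\delta-V'(t_j)+C\rho\big)+O(\sigma^2).$$
Sum and let $\sigma\to0$. The increase of $\|e_j\|^2$ is at most
$$(2\kappa\delta+C\rho)(b-a)+V(a)-V(b).$$
This number is nonnegative, as the choice $e_0=0$ shows. It therefore bounds $\ell(\bar x(a),\bar x(b);b-a)$. Finally, sum over a partition and use $V(0)\le\omega_{x_0}(2\theta)^2$. $\square$

**Lemma 4.3.** (i) *If $x:[0,t)\to K$ and $\sup_{b<t}\mathcal A(x;0,b)<\infty$, then $x$ has a strong limit at $t$.*

(ii) *The mild solutions are exactly the curves in $K$ with zero action.*

**Proof.** (i) The number $\varepsilon(a)=\sup_{b<t}\mathcal A(x;a,b)$ tends to $0$ as $a\uparrow t$. For $a<b<b'<t$, use (4.4) to approach $x(b)$ and $x(b')$ by Euler sequences from $x(a)$. Compare these by (4.2), after shifting the index of the longer one. For $a$ near $t$ this gives
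$$\|x(b)-x(b')\|\le2\varepsilon(a)^{1/2}+\omega_{x(a)}(b'-b)+\kappa(t-a).$$
Let $b,b'\uparrow t$, and then $a\uparrow t$.

(ii) Let $x$ be mild. Continue its Euler approximations arbitrarily beyond $T$ and apply Lemma 4.2. Let $\rho\to0$ and then $\theta\to0$. By continuity of $x$ and (4.2) with $p=x(T)$, we may let $\delta\to0$, and the means converge to $x$. So $x$ has zero action.

Conversely, let $x$ have zero action. By (4.2) and (4.4),
$$\|x(b)-p\|\le\|x(a)-p\|+\omega_p(b-a).$$
Taking $p=x(a)$ gives right continuity. Taking for $p$ the left limit from (i) gives left continuity. Now fix a partition. The definition of $\ell$, applied on successive intervals, gives Euler sequences whose errors at the partition times tend to $0$. Between these times (4.2) applies. Since $\omega_p(s)\to0$ uniformly for $p$ in the compact range of $x$, refining the partition shows that $x$ is mild. $\square$

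**Lemma 4.4.** *Let $y_0\in K$ and $r>\omega_{y_0}(T)$. Let $\Psi(t,y)=\phi(\|y-x(t)\|)-e(t)$, where $x:[0,T]\to K$ and $e:[0,T]\to\mathbb R$ are arbitrary, and $\phi$ is nondecreasing and $L$-Lipschitz. Suppose that*
$$\limsup_{n\to\infty}\ \inf\{\Psi(b,p'):p'\in J^n_{(b-a)/n}p\}\le\Psi(a,p)\tag{4.7}$$
*for $0\le a<b\le T$ and all $p\in K$ with $\|p-y_0\|\le r$. Then, for every $\varepsilon>0$, some mild solution from $y_0$ satisfies $\Psi(t,y(t))\le\Psi(0,y_0)+\varepsilon$ on $[0,T]$.*

**Proof.** *Step 1: curves of small action.* By (4.7) and (4.2),
$$\Psi(b,p)\le\Psi(a,p)+L\omega_p(b-a).\tag{4.8}$$
Take $\eta>0$ small. Call a curve $y:[0,t]\to K$ starting at $y_0$ *admissible* if
$$\mathcal A(y;0,t)\le\eta t,\qquad\Psi(t,y(t))\le\Psi(0,y_0)+\eta t,$$
$$\Psi(s,y(s))\le\Psi(0,y_0)+\eta s+\eta\qquad(s\le t).$$
By (4.4), admissible curves stay within $r$ of $y_0$. Order them by extension.

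Suppose the final times in a chain have an unattained supremum $t_*$. By Lemma 4.3(i), the union of the chain has a limit $y_*$. Put $y(t_*)=y_*$. The action bound persists, since $\ell(y(b),y_*;t_*-b)\to0$ by (4.3). The other bounds persist by (4.8) with $p=y_*$. Zorn's lemma now gives a maximal admissible curve, defined on some $[0,t]$.

Suppose $t<T$, and put $p=y(t)$. Choose $0<\tau\le T-t$ such that $\delta=\omega_p(3\tau)$ satisfies $2L\delta\le\eta$ and $8\kappa\delta\le\eta$. By (4.7), there are Euler sequences $(p_i)$ from $p$, with step $\rho=\tau/n$, for which
$$\Psi(t+\tau,p_n)\le\Psi(t,p)+o(1).$$
Let $\bar p$ be the $\theta$-mean, with $\theta\le\tau$. Define $y(t+s)=\bar p(s)$ for $0<s\le\tau$. By Lemma 4.2, and allowing for the initial jump,
$$\mathcal A(y;t,t+\tau)\le4\kappa\delta\tau+\omega_p(2\theta)^2+2\omega_p(2\theta)+C\rho.$$
By (4.2) and convexity of the norm,
$$\Psi(t+\tau,\bar p(\tau))\le\Psi(t+\tau,p_n)+L\omega_{x(t+\tau)}(2\theta).$$
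At intermediate times, (4.8) gives $\Psi(t+s,\bar p(s))\le\Psi(t,p)+2L\delta$. Choosing $\theta$ small and then $n$ large makes the extension admissible, a contradiction. Thus $t=T$.

*Step 2: passage to zero action.* Let $y^1$ be a curve from Step 1, with action at most $\beta<1/2$. Given $y^k$ with finite action, the function $\psi(y^k(t),y)-\mathcal A(y^k;0,t)$ satisfies (4.7), by the definition of $\ell$. Repeated use of Step 1 therefore gives curves from $y_0$ with
$$\mathcal A(y^{k+1};0,T)\le4^{-k}\beta,\qquad\sup_t\|y^{k+1}(t)-y^k(t)\|^2\le2\cdot4^{1-k}\beta.$$
Their uniform limit has zero action and lies within $3\sqrt\beta$ of $y^1$. It is mild by Lemma 4.3. Since $\eta$ and $\beta$ can be arbitrarily small, the lemma follows. $\square$

**Theorem 4.1.** *If $M$ is metrically monotone and $\kappa$-monotone, then $S_M$ is a $\kappa$-semigroup on $K$. For $(x,u)\in M$ and $y\in K$,*
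$$d(x,S_M(t)y)^2\le\|x-y\|^2+2t\langle u,x-y\rangle+o(t)\qquad(t\to0).\tag{4.9}$$

**Proof.** Lemma 4.4 with $\Psi=0$ gives mild solutions from every point of $K$. Given a mild solution $x(\cdot)$, take $\Psi(t,y)=\psi(x(t),y)$. This proves nonexpansiveness for initial points at distance less than $1$. Subdividing a segment proves it in general. By additivity of the action, mild solutions can be restricted and concatenated. Together with nonexpansiveness, this gives the semigroup law. Conditions (iii) and (iv) of Definition 2.4 follow from (4.2).

For (4.9), fix $T$ and put $r=\omega_y(T)+T$. From any $p$ with $\|p-y\|\le r$, Theorem 3.1(b) and (4.1) give an Euler sequence with
$$\|p_k-x\|^2\le\|p_{k-1}-x\|^2+2\rho\langle u,x-p_k\rangle+\rho^2.$$
It stays within $2r$ of $y$ up to time $T$. Thus Lemma 4.4 applies to
$$\Psi(t,p)=\min(\|p-x\|,\|y-x\|+2r)^2-2t\big(\langle u,x-y\rangle+2r\|u\|\big).$$
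Since $r\to0$ as $T\to0$, (4.9) follows. $\square$

## 5. The generator of a semigroup

Let $S$ be any $\kappa$-semigroup on $K$, and let $P$ be the projection onto $K$. Put $\varpi_x(t)=\sup_{s\le t}\tilde H(S(s)x,\{x\})$. Then $\tilde H(S(t+s)x,S(t)x)\le\varpi_x(s)$, so $S$ is jointly continuous. For $x\in K$ and $u\in H$ define
$$\Gamma(x,u)=\sup_{y\in K}\Big\{\limsup_{t\downarrow0}\frac{d(x,S(t)y)^2-\|x-y\|^2}{2t}-\langle u,x-y\rangle\Big\}.$$
Taking $y=x$ shows that $\Gamma\ge0$. The *generator* of $S$ is
$$M_S=\{(x,u)\in K\times H:\Gamma(x,u)=0\}.$$
A *trajectory* is a continuous curve $\xi$ in $K$ with $\xi(b)\in S(b-a)\xi(a)$ for $a<b$.

**Lemma 5.1.** *A trajectory on $[0,t)$ extends to $[0,t]$. The values at time $T$ of trajectories from $x$ are dense in $S(T)x$.*

**Proof.** The relation $\xi(b)\in S(b-a)\xi(a)$ implies
$$\|\xi(b)-\xi(b')\|\le\kappa(t-a)+\varpi_{\xi(a)}(|b-b'|)\qquad(a<b,b'<t).$$
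So left limits exist, even if $\xi$ is given only at dyadic times. Joint continuity preserves the relation in the limit.

Consider a finite chain $x_{i+1}\in S(\tau)x_i$. By the semigroup law and nonexpansiveness, it has a refinement with step $\tau/2$, with the same initial point, that moves the old points arbitrarily little. Start with $x$ and a point of $S(T)x$, and refine repeatedly with small summable errors. In the limit the relation holds at all dyadic times. Extend by left limits. The relation and joint continuity show that the resulting curve is continuous. $\square$

**Lemma 5.2.** (i) *Let $x:[0,T]\to K$ be $C^1$. Let $u,e$ be continuous, with $\Gamma(x(t),u(t))\le e(t)$. For $y\in K$ and $\eta>0$, some trajectory from $y$ satisfies*
$$\|\xi(T)-x(T)\|^2\le\|y-x(0)\|^2+2\int_0^T\big(e+\langle u+x',x-\xi\rangle+\eta\big)\,dt.$$

(ii) *If $x_n\to x$ and $u_n\rightharpoonup u$, then $\Gamma(x,u)\le\liminf\Gamma(x_n,u_n)$.*

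(iii) *If $(\bar x,\bar u)=\sum a_i(x_i,u_i)$ is a convex combination of points of $M_S$, then*
$$\Gamma(\bar x,\bar u)\le\sum a_i\big(\langle u_i,x_i-\bar x\rangle+\kappa\|x_i-\bar x\|\big).$$

(iv) *$M_S$ is convex-valued, demiclosed and $\kappa$-monotone.*

**Proof.** (i) By Lemma 5.1 and Zorn's lemma, there is a maximal trajectory satisfying the inequality at its final time $t\le T$. Suppose $t<T$. By the definition of $\Gamma$, for small $\tau$ it can be prolonged so that
$$\|\xi(t+\tau)-x(t)\|^2\le\|\xi(t)-x(t)\|^2+2\tau\big(e(t)+\langle u(t),x(t)-\xi(t)\rangle\big)+o(\tau).$$
The prolongation stays within $\varpi_{\xi(t)}(\tau)$ of $\xi(t)$. Expanding $x(t+\tau)$ shows that the required inequality holds at $t+\tau$, contradicting maximality.

(ii) For constant $x,u$, part (i) gives
$$d(x,S(t)y)^2\le\|x-y\|^2+2t\big(\Gamma(x,u)+\langle u,x-y\rangle+\|u\|\varpi_y(t)\big).$$
Apply this to $(x_n,u_n)$. Let $n\to\infty$, and then $t\to0$.

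(iii) For $y\in K$, choose $y_i\in S(t)y$ with
$$\|y_i-x_i\|^2-\|y-x_i\|^2\le2t\langle u_i,x_i-y\rangle+o(t).\tag{5.1}$$
Replacing $x_i$ by $\bar x$ on the left adds $2\langle y_i-y,x_i-\bar x\rangle$. The weighted sum of these additions is unchanged if $y$ is replaced by $y_1$. It is therefore at most $2\kappa t\sum a_i\|x_i-\bar x\|$. Averaging (5.1) proves the claim.

(iv) The first two properties follow from convexity of $\Gamma(x,\cdot)$ and from (ii). Given two points of $M_S$, use (5.1) at $y=(x_1+x_2)/2$. Its left side is at least $2\langle y-x_i,y_i-y\rangle$. Adding the two inequalities gives
$$\langle x_2-x_1,y_1-y_2\rangle\le t\langle u_1-u_2,x_1-x_2\rangle+o(t).$$
Since $\|y_1-y_2\|\le\kappa t$, $M_S$ is $\kappa$-monotone. $\square$

We do not yet know that $M_S$ is nonempty. Its points will be obtained from averages of trajectories.

A *bundle* $b$ consists of finitely many points $z_j\in H$, trajectories $\xi_j$ on $[0,\tau_j]$ starting at $Pz_j$, and weights $w_j>0$, with $\tau_j>0$ and $\sum w_j\tau_j=1$. Put
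$$x_b=\sum w_j\int_0^{\tau_j}\xi_j,\qquad u_b=\sum w_j(z_j-\xi_j(\tau_j)),$$
$$c_b(y)=\tfrac12\sum w_j\big(\|z_j-y\|^2-\|\xi_j(\tau_j)-y\|^2\big),\qquad\varepsilon_b=c_b(x_b)+\kappa\sum w_j\int_0^{\tau_j}\|\xi_j-x_b\|.$$
Note that $x_b\in K$ and
$$c_b(y)=c_b(x_b)+\langle u_b,x_b-y\rangle.\tag{5.2}$$

Prolong the trajectories $\xi_j$. Let $\Xi$ be the disjoint union of the intervals $[0,\tau_j]$ and of one extra point $*_j$ for each $j$. For $\tau>0$, let $m_\tau$ be $w_j$ times Lebesgue measure on the $j$th interval, with mass $w_j\tau$ at $*_j$. Thus $1\le m_\tau(\Xi)=1+O(\tau)$. Define
$$(X,X')=(\xi_j(s),\xi_j(s+\tau))\ \text{ at }s\in[0,\tau_j],\qquad(X,X')=(z_j,\xi_j(\tau))\ \text{ at }*_j.$$
Then $X'\in S(\tau)PX$.

Measurability below means strong measurability. A closed-valued, Hausdorff-continuous function of measurable data has measurable selections that are arbitrarily nearly nearest to any given measurable function. To construct one, approximate the data uniformly by countably valued functions, and choose successive nearly nearest points with summable errors.

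**Lemma 5.3.** *For $y\in H$ and every measurable $Y':\Xi\to S(\tau)Py$,*
$$\begin{aligned}\int\big(\|Y'-x_b\|^2-\|y-x_b\|^2\big)dm_\tau\le{}&\int\big(\|Y'-X'\|^2-\|y-X\|^2\big)dm_\tau\\&+2\tau\big[\langle u_b,x_b-y\rangle+\varepsilon_b+o(1)(1+\|y\|)+C\,d(y,S(\tau)Py)\big].\end{aligned}\tag{5.3}$$
*Here $\tau\to0$, and $C$ and $o(1)$ depend only on the prolonged bundle. Consequently, $\Gamma(x_b,u_b)\le\varepsilon_b$.*

**Proof.** The difference of the two integrals in (5.3) is
$$\int\big(\|y-X\|^2-\|y-X'\|^2\big)dm_\tau+2\int\langle Y'-y,X'-x_b\rangle\,dm_\tau.$$
Cancellation along each trajectory shows that the first term is $2\tau c_b(y)+o(\tau)(1+\|y\|)$. For any $y'\in S(\tau)Py$ we have $\|Y'-y'\|\le\kappa\tau$. Also $\int(X'-x_b)\,dm_\tau=O(\tau)$. The second term is therefore at most
$$2\kappa\tau\int\|X'-x_b\|\,dm_\tau+2C\tau\|y'-y\|.$$
With (5.2), this proves (5.3).

For $y\in K$, choose $Y'$ with $\|Y'-X'\|\le\|y-X\|+\tau^2$. Divide (5.3) by $2\tau m_\tau(\Xi)$ and let $\tau\to0$ to get the last assertion. $\square$

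**Lemma 5.4.** *Let $x\in K$, $u\in H$ and $\gamma\ge0$. Suppose that, for every $y\in K$,*
$$d(x,S(t)y)^2\le\|x-y\|^2+2t\big(\langle u,x-y\rangle+\gamma\|x-y\|\big)+o(t).\tag{5.4}$$
*For each $\delta>0$ there is a bundle whose trajectories stay within $\delta$ of $x$, with $\|u_b-u\|\le\gamma+\delta$ and $c_b(x)\le\delta$. In particular, $\varepsilon_b\le\delta(1+\|u_b\|+2\kappa)$.*

**Proof.** Consider trajectories $\xi$ on intervals $[0,\tau]$ that start at some $Pz$ and stay within $\delta$ of $x$. Let $\mathcal C\subset H\times\mathbb R$ consist of the corresponding pairs $(v,c)$ with
$$v=\frac{z-\xi(\tau)}\tau,\qquad c\ge\frac{\|z-x\|^2-\|\xi(\tau)-x\|^2}{2\tau}.$$
It suffices to show that $\overline{\operatorname{co}}\,\mathcal C$ meets the weakly compact set $\bar B(u,\gamma)\times\{0\}$. Otherwise there are $p\in H$ and $\alpha\ge0$ with
$$\langle p,v-u\rangle+\alpha c\ge1+\gamma\|p\|\quad\text{on }\mathcal C.\tag{5.5}$$
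Choose $r>0$ with $r\|p\|<\delta$, $\alpha r<1$ and $\alpha r|\langle p,u\rangle|<1/2$. Put $z=x-rp$. We have
$$\|Pz-x\|^2\le\|z-x\|^2-\|z-Pz\|^2,\qquad2\tau\langle u,z-Pz\rangle\le\|z-Pz\|^2+\tau^2\|u\|^2.$$
Hence (5.4) at $y=Pz$ gives, for small $\tau$, a trajectory of the required kind with
$$\|\xi(\tau)-x\|^2\le\|z-x\|^2+2\tau r\big(\langle u,p\rangle+\gamma\|p\|\big)+o(\tau).$$
On the other hand, $\|\xi(\tau)-x\|^2\ge\|z-x\|^2+2\tau r\langle p,v\rangle$. Thus $\langle p,v-u\rangle\le\gamma\|p\|+o(1)$, and $(v,-r\langle p,v\rangle)\in\mathcal C$. At this point the left side of (5.5) equals
$$(1-\alpha r)\langle p,v-u\rangle-\alpha r\langle p,u\rangle\le\gamma\|p\|+\tfrac12+o(1),$$
a contradiction. The bound on $\varepsilon_b$ follows from (5.2). $\square$

**Lemma 5.5.** *For every bundle $b$, every $z\in H$ and all $\rho,\eta>0$, there is $(y,v)\in M_S$ with*
$$y+\rho v=z,\qquad\langle x_b-y,v-u_b\rangle\le\varepsilon_b+\eta.$$

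**Proof.** *Step 1.* We construct a bundle $b'$ satisfying
$$\|x_{b'}+\rho u_{b'}-z\|\le\eta,\qquad\varepsilon_{b'}\le\eta,\qquad\langle x_b-x_{b'},u_{b'}-u_b\rangle\le\varepsilon_b+\eta.\tag{5.6}$$
For small $s>0$, put $d\nu=s^{-1}d\tau\,dm_\tau$ on $(0,s]\times\Xi$, and let $\bar\tau=\int\tau\,d\nu$. Then $2\bar\tau=s(1+O(s))$. On $L^2(\nu;H)$ define
$$\mathcal NY=\{Y':Y'\in S(\tau)PY\ \text{a.e.}\}.$$
By the remark on selections, $\mathcal N$ is nonexpansive with nonempty closed values. It is therefore the Cayley transform of the metrically monotone mapping
$$\Big\{\Big(\frac{Y+Y'}2,\frac{Y-Y'}2\Big):Y'\in\mathcal NY\Big\}.$$
Let $\Pi Y$ be the constant function $\int Y\,d\nu$. Apply Theorem 3.1(b) at the point given by $(X,X')$, with $B=I+2(\rho/\bar\tau)\Pi$. We obtain $Y'\in\mathcal NY$ with
$$Y+(\rho/\bar\tau)\Pi(Y-Y')=z,\qquad\int\big(\|Y'-X'\|^2-\|Y-X\|^2\big)d\nu\le s^2.$$
Hence $Y$ is a constant $y$. Moreover $y+\rho v=z$, where $v=\bar\tau^{-1}\int(y-Y')\,d\nu$.

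Put $\Delta^2=\int\|Y'-y\|^2d\nu$ and $g(\tau)=d(y,S(\tau)Py)$. Since $m_\tau(\Xi)\ge1$, we have $s^{-1}\int_0^sg\le\Delta$. Average (5.3) over $\tau\in(0,s]$. Its left side becomes $\Delta^2+2\bar\tau\langle x_b-y,v\rangle$. Its last term is at most $2Cs\Delta\le\Delta^2/2+2C^2s^2$. Consequently,
$$\frac{\Delta^2}{4\bar\tau}+\langle x_b-y,v-u_b\rangle\le\varepsilon_b+o(1)(1+\|y\|)\qquad(s\to0).\tag{5.7}$$
Since $v=(z-y)/\rho$, the inner product is $\|y\|^2/\rho+O(1+\|y\|)$. Thus $y$ and $v$ remain bounded, and $\Delta\to0$.

Approximate $(\tau,Y')$ in $L^1(\nu)$ by a simple function with values $(\tau_j',\xi_j'(\tau_j'))$, where $0<\tau_j'\le s$ and each $\xi_j'$ is a trajectory from $Py$. This is possible by Lemma 5.1. Take $z_j'=y$, with weights $w_j'$ proportional to the measures of the level sets. We get a bundle $b'$ with $\|u_{b'}-v\|\le s$ and, for small $s$, $\sum w_j'\le3/s$. Since $\|\xi'_j(t)-y\|\le g(t)+\kappa t$,
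$$\delta':=\sum w_j'\int_0^{\tau_j'}\|\xi_j'-y\|\le3\Delta+3\kappa s\to0.$$
Also $\|x_{b'}-y\|\le\delta'$ and $c_{b'}(y)\le0$. By (5.2), $\varepsilon_{b'}\le(\|u_{b'}\|+2\kappa)\delta'$. Together with (5.7), this proves (5.6) for small $s$.

*Step 2.* Starting from $b$, apply (5.6) repeatedly with tolerances $\eta_k=4^{1-k}\eta_1$, where $\eta_1\le1$. Let $(x_k,u_k)$, $k\ge1$, be the pairs associated with the resulting bundles. Expanding $\|(x_{k+1}-x_k)+\rho(u_{k+1}-u_k)\|^2$ gives
$$\|x_{k+1}-x_k\|^2+\rho^2\|u_{k+1}-u_k\|^2\le4\eta_k^2+4\rho\eta_k.$$
So the pairs converge to some $(y,v)$, within $O(\sqrt{\eta_1})$ of $(x_1,u_1)$, and $y+\rho v=z$. By Lemmas 5.3 and 5.2(ii), $(y,v)\in M_S$. By (5.6), $(x_1,u_1)$ is bounded independently of $\eta_1$. The required inequality therefore holds when $\eta_1$ is small. $\square$

**Theorem 5.1.** *Let $H$ be a real Hilbert space and $\kappa\ge0$. The map $M\mapsto S_M$ is a bijection from $\mathcal M_\kappa$ onto the $\kappa$-semigroups on nonempty closed convex subsets of $H$. Its inverse is $S\mapsto M_S$. The domain of $M_S$ is dense in the domain of $S$, and the trajectories of $S$ are exactly the mild solutions of $x'+M_Sx\ni0$.*

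**Proof.** By Theorem 4.1, the map is well defined. Let $S$ be a $\kappa$-semigroup on $K$.

*Step 1: $M_S\in\mathcal M_\kappa$.* By Lemma 5.5, $M_S$ is nonempty. Let $(x,u)\in M_S$ and $z\in H$. Lemma 5.4 with $\gamma=0$ gives bundles with $(x_b,u_b)\to(x,u)$ and $\varepsilon_b\to0$. Apply Lemma 5.5 to them, with $\rho=1$ and $\eta\to0$. The resulting pairs $(y,v)$ are bounded, because the inequality in that lemma is quadratic in $y$. Hence $\langle x-y,u-v\rangle\ge-o(1)$. The remaining properties are in Lemma 5.2(iv).

*Step 2: trajectories are mild solutions.* For a continuous curve $\xi$ in $K$ and $\theta>0$, put
$$m(t)=\frac1\theta\int_t^{t+\theta}\xi,\qquad V(t)=\frac1\theta\int_t^{t+\theta}\|\xi-m(t)\|^2,\qquad e=\kappa\delta-\tfrac12V'.$$
Here $\delta$ is the largest oscillation of $\xi$ on subintervals of $[0,T+\theta]$ of length $\theta$. The functions $m,V$ are $C^1$, and
$$\theta V'(t)=\|\xi(t+\theta)-m(t)\|^2-\|\xi(t)-m(t)\|^2,\qquad2\int_a^be\le\delta^2+2\kappa\delta T\tag{5.8}$$
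for $0\le a<b\le T$.

Let $\xi$ be a trajectory, prolonged beyond $T$. Its restriction to $[t,t+\theta]$ is a bundle with $x_b=m(t)$, $u_b=-m'(t)$ and $\varepsilon_b\le e(t)$. Lemma 5.5 gives an Euler sequence $(y_k)$ for $M_S$, starting at $\xi(0)$, whose errors $d_k=y_k-m(k\rho)$ satisfy
$$\|d_k\|^2-\|d_{k-1}\|^2\le2\langle d_k,d_k-d_{k-1}\rangle\le2\rho e(k\rho)+o(\rho)(1+\|d_k\|).$$
By (5.8), $\limsup_{\rho\to0}\max_{k\rho\le T}\|d_k\|^2\le2\delta^2+2\kappa\delta T$. Letting $\theta\to0$ shows that $\xi$ is mild. Trajectories start at every point of $K$, so $\overline{\operatorname{dom}M_S}=K$.

*Step 3: mild solutions are trajectories.* Let $\xi$ be mild, and prolong it by Theorem 4.1. Apply Lemma 5.2(iii), with equal weights, to the pairs $(x_k,u_k)$ of an approximating Euler sequence with $t<k\rho\le t+\theta$. Use (4.1), and pass to the limit by Lemma 5.2(ii). This gives
$$\Gamma(m(t),-m'(t))\le e(t).$$
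By Lemma 5.2(i) and (5.8),
$$d\big(m(b),S(b-a)\xi(a)\big)^2\le2\delta^2+2\kappa\delta T.$$
Letting $\theta\to0$ gives $\xi(b)\in S(b-a)\xi(a)$. With Lemma 5.1, Steps 2 and 3 show that $S_{M_S}=S$.

*Step 4: uniqueness.* Let $M\in\mathcal M_\kappa$ and $S=S_M$. By (4.9), $M\subset M_S$. Fix $(x,u)\in M_S$. Say that finitely many $(x_i,u_i)\in M$, with positive weights $a_i$ of sum $1$, *$\delta$-represent* $(x,u)$ if
$$\|x_i-x\|\le\delta,\qquad\Big\|\sum a_iu_i-u\Big\|\le\delta,\qquad\sum a_i\langle u_i,x_i-x\rangle\le\delta.$$

Such families exist for every $\delta\in(0,1]$. Take a bundle from Lemma 5.4, with $\gamma=0$ and tolerance $\delta/2$. Its trajectories are mild solutions for $M$, because $\ell(p,\cdot\,;t)$ vanishes on $S_M(t)p$. By Lemma 4.1 and nonexpansiveness of $J_\rho$, each $\xi_j$ is approximated, from the first step on, by Euler sequences starting at $z_j$ with step $\tau_j/n$. Give each of their first $n$ pairs the weight $w_j\tau_j/n$. For large $n$, (4.1) shows that these pairs $\delta$-represent $(x,u)$.

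Equip the corresponding finite product of copies of $H$ with the inner product weighted by $a_i$. The product of copies of $M$ is metrically monotone. Apply Theorem 3.1(b) with $B=\alpha I+\Pi$, where $\Pi$ takes the weighted mean and $\alpha>0$. We obtain $(y_i,v_i)\in M$ with
$$y_i+\alpha v_i=y,\qquad y+v=x+u,\qquad v=\sum a_iv_i,\qquad\sum a_i\langle y_i-x_i,v_i-u_i\rangle\ge-\delta.$$
By $\kappa$-monotonicity, $\|v_i-v\|\le\kappa$. Expanding the last inequality yields
$$\|v-u\|^2\le\delta\|v-u\|+\delta(\|v\|+\kappa+2)+\frac\alpha4\sum a_i\|u_i\|^2.$$
For small $\alpha$, this gives $\|v-u\|\le C\sqrt\delta$, where $C$ depends only on $\kappa$ and a bound for $\|u\|$. The new family has the same weights, and it $\alpha(\|v\|+\kappa)$-represents $(y,v)$.

Repeat this construction with tolerances $4^{-k}\delta$ and with $\alpha\to0$. For small $\delta$, the pairs $(y,v)$ converge strongly to some $(y_*,v_*)$ within $O(\sqrt\delta)$ of $(x,u)$. Each $y_i$ converges to $y_*$. The finitely many $v_i$ converge weakly along a subsequence. By demiclosedness their limits lie in $My_*$, and by convexity so does $v_*$. Since $M$ is closed and $\delta$ is arbitrary, $(x,u)\in M$. $\square$

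The correspondence also preserves perturbation bounds.

**Theorem 5.2.** *Let $M,\bar M\in\mathcal M_\kappa$, with resolvents $J_\rho,\bar J_\rho$, and let $\gamma\ge0$. The following are equivalent.*

(a) *$\operatorname{dom}M=\operatorname{dom}\bar M$, and $\tilde H(Mx,\bar Mx)\le\gamma$ on this set.*

(b) *$\tilde H(J_\rho z,\bar J_\rho z)\le\gamma\rho$ for all $z\in H$ and $\rho>0$.*

(c) *The semigroups have the same domain $K$, and $\tilde H(S_M(t)x,S_{\bar M}(t)x)\le\gamma t$ for all $x\in K$ and $t\ge0$.*

**Proof.** (a)⇒(b). Let $z=x+\rho u$ with $u\in Mx$. For $\bar u\in\bar Mx$ we have $x\in\bar J_\rho(x+\rho\bar u)$. Hence $d(x,\bar J_\rho z)\le\rho\,d(u,\bar Mx)\le\gamma\rho$. Now use symmetry.

(b)⇒(c). The closures of the domains agree by Lemma 4.1. Every Euler sequence for $M$ can be followed by one for $\bar M$, with error arbitrarily close to at most $\gamma k\rho$ at step $k$. Thus, for a mild solution $x(\cdot)$ of $M$, Lemma 4.4 applies to $\bar M$ with
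$$\Psi(t,y)=\min(\|y-x(t)\|,1)-\gamma t.$$
This proves (c) when $\gamma t<1$. The semigroup law extends it to all $t$.

(c)⇒(a). Let $(x,u)\in M$. By (4.9), condition (5.4) holds for $S_{\bar M}$. Let $\delta\to0$ in Lemma 5.4, and take a weak limit $\bar u$ of a sequence of the vectors $u_b$. Then $\|\bar u-u\|\le\gamma$. By Lemmas 5.3 and 5.2(ii) and Theorem 5.1, $\bar u\in\bar Mx$. Symmetry completes the proof. $\square$

**Remark 5.1.** For a family $M(\cdot,\lambda)\in\mathcal M_\kappa$, take $\gamma=l\,d(\lambda,\bar\lambda)$. Condition (b) is then the set-valued form of the resolvent hypothesis in [11, Theorem 3.4], with $h=I$ and constant $l\rho$. It is necessary and sufficient for the reachable sets to have a common domain and to be $lt$-Lipschitz in the parameter for every $t$.

**Remark 5.2.** The hypothesis of $\kappa$-monotonicity cannot simply be removed from Theorem 4.1. In $\mathbb R^2$, take the union of the two maximal monotone mappings
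$$\{((s,1),(1,t)):s,t\in\mathbb R\},\qquad\{((s,-1),(-1,t)):s,t\in\mathbb R\}.$$
It is metrically monotone, convex-valued and demiclosed. Its mild solutions move in opposite directions along two parallel lines, so its reachable sets do not depend nonexpansively on the initial point. We leave open whether semigroups satisfying only (i)–(iii) of Definition 2.4 are determined by their generators.
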